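# Exponential Lower Bounds for Lipschitz-Optimal Memorization of Vector Labels in the Euclidean Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

A small Lipschitz constant certifies that an interpolating network is robust. For $N$ points in $\mathbb R^n$ with two classes, Yu, Gao and Zhang attain the smallest possible $L_\infty$ Lipschitz constant with a ReLU network that has $O(Nn\log n)$ parameters and is built in polynomial time. They ask about more classes and other norms. We show that their theorem fails when labels are vectors and both inputs and labels carry the Euclidean norm, although optimal networks always exist. First, we give an explicit dataset of at most $2n$ points in $\{0,1\}^n\times\{0,1\}^n$ for which an optimal network of depth $d$ needs $2^{\Omega(n/d)}$ real parameters. With rational parameters it needs $2^{\Omega(n)}$ bits at any depth. Second, for $N\ge3n$ and integer data with $O(n\log N)$-bit entries, the worst-case number of bits is $(N/n)^{\Theta(n)}$. Finally, for $N>2n$, some real datasets need $\Omega(Nn^2/\log N)$ real parameters at any depth. The lower bounds concern the exactly optimal constant, and their labels are not one-hot.

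## 1 Introduction

A network memorizes a dataset if it returns the correct label at every data point. It memorizes robustly if its prediction stays correct on a ball around each point. The most common way to guarantee robustness is to bound the Lipschitz constant, so one would like to know the cost of making this constant as small as the data allow.

Yu et al. (2024) call a network with the smallest constant an *optimal robust memorization via Lipschitz*. For labels $\pm1$ and the $L_\infty$ norm, their Theorem 1.3 builds one in polynomial time with $O(Nn\log n)$ parameters. This is only a factor $\log n$ more than their networks without Lipschitz control. Their open problems include the extension to several classes and the study of other norms.

We study the two extensions together. Labels are vectors, such as class codes or the tag vectors of multi-label classification. If outputs are measured in $L_\infty$, each coordinate can be treated separately. We use the Euclidean norm on both sides, as is usual for networks controlled by spectral norms. Every dataset then has a ReLU interpolant whose Lipschitz constant equals that of the data. We call such a network *Lipschitz-optimal* and answer three questions about it.

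**Question Q1**: Can a Lipschitz-optimal network be constructed in polynomial time?

It cannot even be written down in polynomial time.

**Theorem 1.1** (Informal). *There is an explicit dataset of at most $2n$ points, whose inputs and labels are vectors in $\{0,1\}^n$ with at most seven ones, for which every Lipschitz-optimal network with rational parameters has $2^{\Omega(n)}$ bits. With arbitrary real parameters, a Lipschitz-optimal network of depth $d$ has $2^{\Omega(n/d)}$ parameters.*

No complexity assumption is used. The same dataset can be robustly memorized, at any radius below half its separation, with depth 3 and $O(n^2)$ parameters. Yu et al. separate robust memorization from its Lipschitz version at depth 2. In our setting the separation is exponential at every fixed depth $d\ge3$.

**Question Q2**: How does the cost grow with the number of points?

**Theorem 1.2** (Informal). *Let $n\ge7$ and $N\ge3n$. Over datasets of at most $N$ points in $\mathbb Z^n\times\mathbb Z^n$ with $O(n\log N)$-bit entries, the worst-case number of bits of a rational Lipschitz-optimal network is $(N/n)^{\Theta(n)}$.*

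**Question Q3**: The network of Yu et al. has depth $O(N\log n)$. Does their parameter count survive if we allow any depth and real parameters of infinite precision?

**Theorem 1.3** (Informal). *For $n\ge4$ and $N>2n$, some dataset of at most $N$ points in $\mathbb R^n\times\mathbb R^n$ forces every Lipschitz-optimal network to have $\Omega(Nn^2/\log N)$ parameters.*

Thus $O(Nn\log n)$ parameters do not suffice when $\log N=o(n/\log n)$.

## 2 Related Work

**Robust Memorization.** Li et al. (2022) proved the lower bound $\Omega(\sqrt{Nn})$ on the number of parameters. Egosi et al. (2025) and Kim et al. (2025) studied how width and size depend on the radius. Bubeck & Sellke (2021) showed that, with polynomially bounded weights, about $Nn$ parameters are needed to fit noisy high-dimensional data with a bounded Lipschitz constant. These lower bounds are all polynomial. The closest antecedent of our argument is Lemma C.2 of Yu et al., in which $n+1$ points determine every optimal interpolant on an open set.

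**Lipschitz Extension.** Kirszbraun (1934) proved that Euclidean Lipschitz maps extend with the same constant, and Brehm (1981) gave piecewise linear extensions of finite data. Azagra et al. (2021) found an explicit formula, which Murari et al. (2026) express for finite data through a proximal map. Murari et al. and Goujon (2026) approximate such extensions by 1-Lipschitz networks. Our upper bounds are quantitative versions of these constructions. The contribution of this paper is the lower bounds.

**Size and Depth.** Two hidden layers represent every continuous piecewise linear function (Brunck et al., 2026; Zimmermann, 2026), so from depth 3 on the issue is size. Exponential size–depth trade-offs are known for specially designed target functions (Telgarsky, 2016; Safran, 2026; Krishnan & Mossel, 2026). Here only $O(n)$ values and a Lipschitz constant are prescribed. We know of no earlier superpolynomial lower bound for such a problem beyond depth 2.

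**Techniques.** Counting subset sums and independent products of matrix entries is the method of Shoup & Smolensky (1996) for linear circuits; see also Kumar & Volk (2019). Divisibility arguments for ReLU networks appear in Haase et al. (2023) and Averkov et al. (2025). Our datasets use the change of variables of Minty (1962), and two of them encode monotone linear complementarity problems. Solution paths of related problems can have exponentially many pieces (Mairal & Yu, 2012). Counting pieces, however, cannot give an exponential bound at unrestricted depth.

## 3 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm, $\sigma$ is the ReLU, $e_i$ is a standard basis vector, and logarithms are to base 2. The letter $c$ denotes positive absolute constants.

A network of depth $d$ is a map
$$\mathcal F(x)=W_d\,\sigma(\cdots\sigma(W_1x+b_1)\cdots)+b_d .$$
Its number of nonzero weights and biases is $\operatorname{para}(\mathcal F)$. If these are rational, $\operatorname{bits}(\mathcal F)$ is the total binary length of their numerators and denominators. Its Euclidean Lipschitz constant is $\operatorname{Lip}(\mathcal F)$.

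**Definition 3.1.** A dataset is a set $\mathcal D=\{(x_i,y_i)\}_{i=1}^N\subset\mathbb R^n\times\mathbb R^m$ with distinct inputs and at least two labels. Taking extrema over pairs with $y_i\ne y_j$, put
$$\lambda_{\mathcal D}=\min\|x_i-x_j\|,\qquad \delta_{\mathcal D}=\min\|y_i-y_j\|,\qquad \Lambda_{\mathcal D}=\max\frac{\|y_i-y_j\|}{\|x_i-x_j\|}.$$

**Definition 3.2.** A network $\mathcal F$ is **Lipschitz-optimal** for $\mathcal D$ if $\mathcal F(x_i)=y_i$ for all $i$ and $\operatorname{Lip}(\mathcal F)=\Lambda_{\mathcal D}$.

If the prediction is the label nearest to $\mathcal F(x)$, such a network is robust with every budget below $\delta_{\mathcal D}/(2\Lambda_{\mathcal D})$. For labels $\pm1$ we have $\Lambda_{\mathcal D}=2/\lambda_{\mathcal D}$, and we recover the Euclidean form of Definition 5.1 of Yu et al.

*Remark 3.3.* The change of norm alone is harmless. For $m=1$, let $g_{ij}=(y_j-y_i)(x_j-x_i)/\|x_j-x_i\|^2$ and $g_{ii}=0$. The standard function
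$$\min_i\max_j\,\bigl(y_i+\langle g_{ij},x-x_i\rangle\bigr)$$
is Lipschitz-optimal. It has a network of depth $O(\log N)$ with $O(N^2n)$ parameters, and polynomially many bits for rational data.

## 4 Lower Bounds for Lipschitz-Optimal Memorization

Theorem 1.1 follows from Theorem 4.1, Theorem 1.2 from Theorems 4.3 and 5.1, and Theorem 1.3 from Theorem 4.4.

### 4.1 A Boolean Dataset with Exponential Cost

**Theorem 4.1.** *For every sufficiently large $n$ there is an explicit dataset $\mathcal D\subset\{0,1\}^n\times\{0,1\}^n$ with at most $2n$ points, at most seven ones in each input and label, and $\lambda_{\mathcal D}=\delta_{\mathcal D}=\Lambda_{\mathcal D}=1$, such that every Lipschitz-optimal $\mathcal F$ satisfies the following.*

**(1)** *If $\mathcal F$ has depth $d$, then $\operatorname{para}(\mathcal F)\ge d\,2^{n/(23d)}$.*

**(2)** *If its parameters are rational, then $\operatorname{bits}(\mathcal F)\ge2^{n/23}$.*

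**Proof Sketch.** If the labels preserve all distances within a subset of the data, then $\mathcal F$ is affine on the convex hull of that subset. Our dataset has $2^k$ such subsets, with $k\approx n/22$. The slopes they force have $2^k$ consecutive integers as denominators, so exponentially many primes occur.

Each slope is a signed sum of products of weights along paths. For rational weights, every such prime must therefore divide the denominator of a weight. For real weights, the slopes have too many distinct subset sums to come from few paths. Details are in Appendix B.1. ∎

*Remark 4.2.* By (1), polynomial size requires depth $\Omega(n/\log n)$. Robustness itself is cheap on this dataset. For $\mu<\lambda_{\mathcal D}/2=1/2$, the bump functions of Yu et al. give the depth 3 network
$$\sum_i y_i\,\sigma\Bigl(1-\frac1{1-2\mu}\sum_j\bigl(\sigma(x^{(j)}-x_i^{(j)}-\mu)+\sigma(x_i^{(j)}-x^{(j)}-\mu)\bigr)\Bigr).$$
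It has $O(n^2)$ parameters and equals $y_i$ on the ball of radius $\mu$ around $x_i$.

### 4.2 Dependence on the Number of Points

**Theorem 4.3.** *Let $n\ge7$, $N\ge3n$ and $X=\lfloor N/n\rfloor^{\lfloor(n-1)/2\rfloor}$. There is a dataset of at most $N$ points in $\mathbb Z^n\times\mathbb Z^n$, with $O(n\log N)$-bit entries, for which every Lipschitz-optimal $\mathcal F$ of depth $d$ has*
$$\operatorname{para}(\mathcal F)\ge d\,(cX/\log^2X)^{1/d}.$$
*If its parameters are rational, then $\operatorname{bits}(\mathcal F)\ge cX$.*

**Proof Sketch.** Each pair of coordinates carries a switch with $\lfloor N/n\rfloor$ positions, and each setting of the switches forces a slope. With random integer couplings, a constant fraction of the primes in $(X/2,X]$ divide a denominator. See Appendix B.2. ∎

### 4.3 Real Parameters at Unrestricted Depth

**Theorem 4.4.** *Let $n\ge4$ and $N>2n$. There is a dataset of at most $N$ points in $\mathbb R^n\times\mathbb R^n$ for which every Lipschitz-optimal $\mathcal F$ has $\operatorname{para}(\mathcal F)\ge cNn^2/\log N$.*

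**Proof Sketch.** For a dataset built from algebraically independent numbers, products of at most $Nn$ forced slopes span a rational vector space of dimension $2^{\Omega(Nn^2)}$. With $P$ parameters, this dimension is at most $(Nn+1)^P$. See Appendix B.3. ∎

## 5 Upper Bounds

The next theorem shows that Lipschitz-optimal networks exist and that the exponents in our bit bounds have the right order.

**Theorem 5.1.** *Let $\mathcal D\subset\mathbb R^n\times\mathbb R^m$ have $N$ points, and let $H=\sum_{j\le n+m+1}\binom Nj$. There is a Lipschitz-optimal network with depth $O(\log H)$ and $O(Hn(N+m))$ parameters. For integer data with $B$-bit entries, the parameters can be rational with $\operatorname{poly}(N,n,m,B)$ bits each.*

The proof is in Appendix C.1. We always have $H\le2^N$. For $m=n$ and $N\ge3n$, we have $H\le(eN/(2n+1))^{2n+1}=(N/n)^{O(n)}$.

The exponential bit bound of Theorem 4.1 disappears if the constant is relaxed by an inverse polynomial amount.

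**Proposition 5.2.** *Let $\mathcal D\subset\{0,1\}^n\times\{0,1\}^m$ have $N$ points and $\Lambda_{\mathcal D}=1$, and let $0<\epsilon\le1$. Some rational network memorizes $\mathcal D$ with Lipschitz constant at most $1+\epsilon$ and has $\operatorname{poly}(N,n,m,1/\epsilon)$ bits.*

The proof is in Appendix C.2.

## 6 Conclusion

In the Euclidean norm, the optimal Lipschitz constant has polynomial cost for scalar labels. For vector labels it can require exponentially many bits at any depth, and exponentially many real parameters at fixed depth, even on sparse Boolean data.

**Problems for further study.** Our Boolean labels have up to seven ones, and the one-hot case remains open. For real parameters and unrestricted depth, our lower bound is only polynomial, and we do not know whether polynomial size always suffices. The constant in the exponent of Theorem 1.2 is also undetermined.

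## A Preliminary Results about Forced Slopes

In this appendix $\Lambda_{\mathcal D}=1$ and $\mathcal F$ is Lipschitz-optimal for $\mathcal D$.

A *path* of $\mathcal F$ runs from an input coordinate to an output coordinate through one nonzero weight in each layer. Its *value* is the product of these weights. Let $K$ be the number of paths. It is at most the product of the numbers of nonzero weights in the $d$ layers, so the arithmetic–geometric mean inequality gives
$$\operatorname{para}(\mathcal F)\ge dK^{1/d}.\tag{1}$$

**Definition A.1.** A subset $\mathcal T\subset\mathcal D$ is *tight* if $\|x-x'\|=\|y-y'\|$ for all $(x,y),(x',y')\in\mathcal T$. A number $\rho$ is a *forced slope* if, for some tight $\mathcal T$, the span of the differences of its points contains a pair $(h,g)$ such that $h\in\{0,\pm1\}^n$ and $\rho$ is a coordinate of $g$.

Appending zero coordinates to all inputs and labels preserves forced slopes. We use this to pad dimensions.

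**Lemma A.2.** *Every forced slope is a linear combination of path values with coefficients in $\{0,\pm1\}$.*

*Proof.* Let $\bar x=\sum\alpha_ix_i$ and $\bar y=\sum\alpha_iy_i$ be convex combinations over $\mathcal T$ with the same coefficients. Since $\sum_i\alpha_i\|\bar x-x_i\|^2=\frac12\sum_{i,j}\alpha_i\alpha_j\|x_i-x_j\|^2$, and likewise for the labels, tightness gives
$$\sum_i\alpha_i\|\bar x-x_i\|^2=\sum_i\alpha_i\|\bar y-y_i\|^2 .$$
As $\mathcal F$ is 1-Lipschitz,
$$\|\mathcal F(\bar x)-\bar y\|^2=\sum_i\alpha_i\|\mathcal F(\bar x)-y_i\|^2-\sum_i\alpha_i\|\bar y-y_i\|^2\le0 .$$
So $\mathcal F$ is affine on the convex hull $Q$ of the inputs of $\mathcal T$.

On the set of inputs with a given activation pattern, $\mathcal F(x)=Jx+b$. Here $J=W_dE_{d-1}W_{d-1}\cdots E_1W_1$ for diagonal $0/1$ matrices $E_l$. There are finitely many patterns, and $Q$ is not covered by finitely many proper affine subspaces of its affine hull. Hence, for some pattern, the points of $Q$ with that pattern affinely span this hull.

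For that pattern, $Jx+b=\mathcal F(x)$ on all of $Q$, so $Jh=g$. Expanding the matrix product proves the lemma. □

**Lemma A.3.** *Let $X\ge4$. Suppose that a family of forced slopes is rational with reduced denominators at most $X^{10}$. Suppose also that at least $1/100$ of the primes in $(X/2,X]$ divide one of these denominators. Then $K\ge cX/\log^2X$. If $\mathcal F$ is rational, then $\operatorname{bits}(\mathcal F)\ge cX$.*

*Proof.* Let $\mathcal P$ be the set of these primes. By Chebyshev's estimates, $|\mathcal P|\ge cX/\log X$.

Suppose that $\mathcal F$ is rational. By Lemma A.2, each $p\in\mathcal P$ divides the denominator of some weight. Hence $\operatorname{bits}(\mathcal F)\ge|\mathcal P|\log(X/2)\ge cX$.

Now let the weights be real. Choose slopes $\rho_1,\dots,\rho_t$ from the family greedily, until $\mathcal P$ is exhausted, so that each denominator contains a prime of $\mathcal P$ dividing no earlier denominator. These primes exceed $\sqrt X$, so each denominator contains at most 20 of them. Thus $|\mathcal P|/20\le t\le X$.

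A nontrivial relation $\sum\varepsilon_j\rho_j=0$ with $\varepsilon_j\in\{0,\pm1\}$ is impossible. Indeed, its last nonzero term has a prime in its denominator that the others lack. So the $2^t$ subset sums of the $\rho_j$ are distinct. By Lemma A.2, each is a combination of the $K$ path values with integer coefficients in $[-t,t]$. Therefore $2^t\le(2t+1)^K$, which gives the bound. □

We next describe how to produce forced slopes. For $z=(u,v)$ and $z'=(u',v')$ in $\mathbb R^n\times\mathbb R^n$, put
$$[z,z']=\langle u,v'\rangle+\langle u',v\rangle .$$
Call a nonempty finite set $Z$ of nonzero pairs *admissible* if $[z,z]=0$ and $[z,z']\le0$ for all $z,z'\in Z$. A *clique* is a subset on which the form vanishes identically. Define
$$\mathcal D(Z)=\{(0,0)\}\cup\{(u+v,\;u-v):(u,v)\in Z\}.$$

**Lemma A.4.** *If $Z$ is admissible, then $\Lambda_{\mathcal D(Z)}=1$, and each clique together with the origin gives a tight subset. If $(u,v)$ lies in the span of a clique and $u+v=e_a$, then $2u^{(a)}-1$ is a forced slope.*

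*Proof.* For $z,z'\in Z\cup\{0\}$, the corresponding data points satisfy
$$\|x-x'\|^2-\|y-y'\|^2=4\langle u-u',v-v'\rangle=-4[z,z']\ge0 .$$
This proves the first two claims. For the third, take $h=e_a$ and $g=u-v=2u-e_a$. □

**Lemma A.5.** *Let $M\in\mathbb R^{q\times q}$ be skew-symmetric, let $R\in\mathbb R^{l\times q}$ with $l\ge0$, and put $C=I+R^TR+M$. Let $Z\subset\mathbb R^{q+l}\times\mathbb R^{q+l}$ consist of*
$$z_i=\bigl((e_i,Re_i),(Me_i,0)\bigr),\qquad z_i'=\bigl(0,(-e_i,0)\bigr),\qquad z_j''=\bigl(0,(-R^Te_j,e_j)\bigr)$$
*for $i\in[q]$ and $j\in[l]$. Then $Z$ is admissible. For every $S\subset[q]$ and $a\in S$, the number $2(C_S^{-1})_{aa}-1$ is a forced slope of $\mathcal D(Z)$, where $C_S$ is the principal submatrix on $S$.*

*Proof.* Direct computation shows that the only nonzero values of the form on $Z$ are $[z_i,z_i']=-1$. So $Z$ is admissible, and the $z_i$ with $i\in S$, the $z_i'$ with $i\notin S$, and all $z_j''$ form a clique.

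The matrix $C_S$ is invertible because its symmetric part is positive definite. Let $\xi=C_S^{-1}e_a$, extended by zero outside $S$. Then $e_a-C\xi$ vanishes on $S$, and
$$\sum_{i\in S}\xi^{(i)}z_i-\sum_j(R\xi)^{(j)}z_j''-\sum_{i\notin S}(e_a-C\xi)^{(i)}z_i'=\bigl((\xi,R\xi),\,(e_a-\xi,-R\xi)\bigr).$$
Apply Lemma A.4 to this pair. □

## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

Let $k=\lfloor(n-8)/22\rfloor$ and $X=2^k$.

**Step 1. A graph.** Take $q=4k+1$ vertices $o$, $a_1,\dots,a_{2k}$, $s_1,\dots,s_k$, $b_1,\dots,b_k$, and the $5k$ arcs
$$o\to a_1\to\cdots\to a_{2k},\qquad a_{2i}\to s_i\to b_i\ \ (i\in[k]),\qquad b_1\to\cdots\to b_k\to o .$$
Every vertex meets at most three arcs. There are exactly $k$ directed cycles, all through $o$. The $i$-th passes through $s_i$ and has length $2i+2+(k-i)+1=k+i+3$.

Let $A$ be the adjacency matrix and $M=A^T-A$. Let $R$ have a row $(e_v-e_w)^T$ for each arc $v\to w$. Add rows $e_v^T$ until every column has exactly three nonzero entries. This adds $3q-10k=2k+3$ rows, so $l=7k+3$. Then $R^TR=3I-A-A^T$, and
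$$C=I+R^TR+M=4(I-A/2).$$

**Step 2. The slopes.** For $T\subset[k]$, let $S$ contain all vertices except the $s_i$ with $i\notin T$. No two cycles are vertex-disjoint, so expanding the determinant gives
$$\det(I-A_S/2)=1-\sum_{i\in T}2^{-(k+i+3)} .$$
Deleting $o$ leaves an acyclic graph, so the corresponding minor is 1. Put $j=\sum_{i\in T}2^{k-i}$. By Cramer's rule and Lemma A.5, the dataset $\mathcal D_0=\mathcal D(Z)$ of that lemma has the forced slopes
$$\rho_j=\frac{2^{2k+2}}{2^{2k+3}-j}-1,\qquad j=0,1,\dots,X-1.\tag{2}$$
Every odd prime $p\le X$ divides one of the $X$ consecutive integers $2^{2k+3}-j$. It then divides the reduced denominator of $\rho_j$. All denominators are at most $8X^2$.

**Step 3. Boolean entries.** The dataset $\mathcal D_0$ has $1+2q+l=15k+6$ points and dimension $\nu=q+l=11k+4$. In each pair $(u,v)\in Z$, the two vectors have disjoint supports, entries in $\{0,\pm1\}$, and at most seven nonzero entries in total. Hence each $(x,y)\in\mathcal D_0$ has entries in $\{0,\pm1\}$ and satisfies $|x|=|y|$ coordinatewise.

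Let $\Phi(x,t)=\frac12(t+x,\,t-x)\in\mathbb R^{2\nu}$. Define $\mathcal D$ to consist of the points
$$\bigl(\Phi(x,|x|),\Phi(y,|x|)\bigr)\quad\text{for }(x,y)\in\mathcal D_0,$$
together with the $\nu$ extra points $\bigl(\Phi(0,2e_i),\Phi(0,2e_i)\bigr)$. All these vectors are Boolean with at most seven ones. There are $26k+10\le2n$ points, in dimension $22k+8\le n$.

The map $\Phi$ is linear, and $\|\Phi(x,t)\|^2=\frac12(\|x\|^2+\|t\|^2)$. The input and label of each point share the same $t$. Consequently $\Lambda_{\mathcal D}=1$, and a tight subset of $\mathcal D_0$ containing the origin remains tight after the extra points are added.

The extra points let us cancel $t$. So if $(h,g)$ lies in the span of the old tight subset, then $((h,-h),(g,-g))$ lies in the span of the new one. Thus all the slopes (2) are forced for $\mathcal D$. The point coming from $z_i'$ has unit vectors as input and label. Comparing it with the origin gives $\lambda_{\mathcal D}=\delta_{\mathcal D}=1$.

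**Step 4.** Apply Lemma A.3 and inequality (1). For large $n$ we have $cX/\log^2X\ge2^{n/23}$, which proves both claims. □

### B.2 Proof of Theorem 4.3

Let $k=\lfloor(n-1)/2\rfloor\ge3$ and $r=\lfloor N/n\rfloor\ge3$, so that $X=r^k$.

**Step 1. The dataset.** Write the standard basis of $\mathbb R^{2k+1}$ as $e_0,f_1,g_1,\dots,f_k,g_k$. For integers $w_1,\dots,w_k\in[2kX]$, define skew-symmetric maps by
$$M_0e_0=\sum_iw_if_i,\qquad M_0f_i=-w_ie_0,\qquad \Omega_if_i=g_i,\qquad\Omega_ig_i=-f_i,$$
with all other basis vectors sent to zero. Let $Z$ consist of $(e_0,M_0e_0)$ and
$$z_{i,s,j}=\bigl(u,(M_0+s\Omega_i)u\bigr),\qquad u=f_i+jg_i,$$
for $i\in[k]$, $s\in\{0,\dots,r-1\}$ and $j\in\{s,s+1\}$.

By skew-symmetry, the only values of the form that can be nonzero are
$$[z_{i,s,j},z_{i,s',j'}]=(s-s')(j'-j).$$
These are nonpositive, because $s<s'$ implies $j\le j'$. So $Z$ is admissible. The dataset $\mathcal D(Z)$ has $2kr+2\le N$ points, with integer entries of $O(n\log N)$ bits.

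**Step 2. The slopes.** Fix $\mathbf s\in\{0,\dots,r-1\}^k$. The pair $(e_0,M_0e_0)$ and the $2k$ pairs $z_{i,s_i,j}$ form a clique. Its span is the graph of $M_{\mathbf s}=M_0+\sum_is_i\Omega_i$.

For $u=u_0e_0+\sum_i(\alpha_if_i+\beta_ig_i)$, the equation $u+M_{\mathbf s}u=e_0$ reads
$$u_0-\sum_iw_i\alpha_i=1,\qquad\alpha_i+w_iu_0-s_i\beta_i=0,\qquad\beta_i+s_i\alpha_i=0 .$$
Its solution has $u_0=1/L_{\mathbf s}$, where
$$L_{\mathbf s}=1+\sum_i\frac{w_i^2}{1+s_i^2}.$$
By Lemma A.4, $\rho_{\mathbf s}=2/L_{\mathbf s}-1$ is forced. Its reduced denominator is at most $L_{\mathbf s}\prod_i(1+s_i^2)\le5k^3X^4\le X^{10}$.

**Step 3. Choosing $w$.** Fix a prime $p\in(X/2,X]$. Since $p>r^2$, the numbers $1+s^2$ for $0\le s<r$ are distinct and nonzero modulo $p$. If $L_{\mathbf s}\equiv0\pmod p$, then $p$ divides the denominator of $\rho_{\mathbf s}$.

First let $w$ be uniform in $\mathbb F_p^k$. A nondegenerate binary quadratic form over $\mathbb F_p$ takes each nonzero value at least $p-1$ times. The quantity $1+\sum_{i\ge3}w_i^2/(1+s_i^2)$ is nonzero with probability at least $1-2/p$. Hence
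$$\Pr[L_{\mathbf s}\equiv0]\ge\Bigl(1-\frac2p\Bigr)\frac{p-1}{p^2}\ge\frac1{2p}.$$

For $\mathbf s\ne\mathbf s'$, the coefficient vectors $(1/(1+s_i^2))_i$ and $(1/(1+s_i'^2))_i$ differ modulo $p$. If they are proportional, $L_{\mathbf s}$ and $L_{\mathbf s'}$ cannot both vanish. Otherwise some $2\times2$ minor is nonzero, and the two equations determine two of the $w_i^2$ from the rest. In either case, both vanish with probability at most $4/p^2$.

Apply Bonferroni's inequality to $t=\lceil p/16\rceil$ distinct vectors $\mathbf s$. Since $t/p\in[1/16,3/16]$, some $L_{\mathbf s}$ vanishes with probability at least
$$\frac t{2p}-\frac{2t^2}{p^2}\ge\frac3{128}.$$

Now let $w$ be uniform in $[2kX]^k$. Each residue vector has probability at least $p^{-k}(1-\frac1{2k})^k\ge p^{-k}/2$. So $p$ divides some denominator with probability at least $3/256>1/100$. By averaging over $p$, some $w$ satisfies the hypothesis of Lemma A.3. That lemma and inequality (1) finish the proof. □

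### B.3 Proof of Theorem 4.4

Let $k=\lfloor n/2\rfloor\ge2$ and $T=\lfloor N/(4k+1)\rfloor\ge1$. Choose positive reals $t_{bji}$, for $b\in[T]$ and $j,i\in[k]$, that are algebraically independent over $\mathbb Q$.

**Step 1. The dataset.** For each $b$, apply Lemma A.5 with $q=2k$, $l=0$ and
$$M_{j,k+i}=-M_{k+i,j}=\sqrt{t_{bji}},$$
all other entries being zero. This gives a block of $4k+1$ points. Translate the inputs of the $T$ blocks far apart and take their union. It has at most $N$ points, has $\Lambda_{\mathcal D}=1$, and retains the forced slopes of every block.

For $U\subset[k]$ and $S=\{j\}\cup\{k+i:i\in U\}$, the Schur complement formula gives
$$(C_S^{-1})_{jj}=\psi_{b,j,U}:=\frac1{1+\sum_{i\in U}t_{bji}} .$$
Let $P=\operatorname{para}(\mathcal F)$. By Lemmas A.2 and A.5, each $\psi_{b,j,U}$ is the value at the $P$ parameters of a multilinear polynomial with rational coefficients.

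**Step 2. Independent products.** For every triple $(b,j,i)$, choose a set $U_{bji}\subset[i]$ containing $i$, and form
$$\prod_{b,j,i}\psi_{b,j,U_{bji}}.\tag{3}$$
There are $2^{Tk^2(k-1)/2}$ choices. We claim that these products are linearly independent over $\mathbb Q$.

By algebraic independence, we may treat the $t_{bji}$ as variables, ordered lexicographically. The last variable occurs only in the last factor. The possible last factors have distinct poles in that variable, so they are independent over the field generated by the earlier variables. A linear relation therefore splits into relations among products with one factor fewer. Induction proves the claim.

**Step 3. Counting.** Each product (3) has $Tk^2$ factors. It therefore lies in the rational span of the monomials in the parameters that have degree at most $Tk^2$ in each parameter. Thus
$$(Tk^2+1)^P\ge2^{Tk^2(k-1)/2}.$$
Since $Tk=\Theta(N)$, $k=\Theta(n)$ and $Tk^2+1\le N^2$, we obtain $P\ge cNn^2/\log N$. □

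## C Proofs for Section 5

Scale the labels so that $\Lambda_{\mathcal D}=1$. Let $V$ be the matrix with columns $(x_i,y_i)$, and $Y$ the matrix with columns $y_i$. Put
$$\gamma_i=\|x_i\|^2-\|y_i\|^2,\qquad G_{ij}=\|x_i-x_j\|^2-\|y_i-y_j\|^2\ge0 .$$
On the probability simplex $\Delta\subset\mathbb R^N$, define
$$\begin{aligned}\varphi_x(\alpha)&=\Bigl\|x-\sum_i\alpha_ix_i\Bigr\|^2+\frac14\sum_{i,j}\alpha_i\alpha_jG_{ij}\\&=\|x\|^2-2\langle(x,0),V\alpha\rangle+\frac12\|V\alpha\|^2+\frac12\langle\gamma,\alpha\rangle .\end{aligned}$$
The first expression shows that $e_i$ minimizes $\varphi_{x_i}$. The second is convex, and we use it to define $\varphi_x$ on all of $\mathbb R^N$.

For $h=(x-x',0)$ and $q=V(\alpha-\alpha')-h$, we have
$$\begin{aligned}\nabla\varphi_x(\alpha)-\nabla\varphi_{x'}(\alpha')&=V^T(q-h),\\ \langle\alpha-\alpha',V^T(q-h)\rangle&=\|q\|^2-\|h\|^2,\\ \|Y(\alpha-\alpha')\|&\le\|q\|.\end{aligned}\tag{4}$$

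### C.1 Proof of Theorem 5.1

**Step 1. The extension.** Put $f(x)=Y\alpha$, where $\alpha$ minimizes $\varphi_x$ on $\Delta$. For minimizers at $x$ and $x'$, the first-order conditions make the inner product in (4) nonpositive. Hence $\|Y(\alpha-\alpha')\|\le\|x-x'\|$. So $f$ is well defined and 1-Lipschitz, and $f(x_i)=y_i$.

**Step 2. Its pieces.** A minimizer of smallest support uses affinely independent columns of $V$. Otherwise $\varphi_x$ would be affine along an affine dependence of those columns, hence constant by optimality, and we could shrink the support.

There are at most $H$ index sets $S$ of affinely independent columns. For each, $\varphi_x$ has a unique minimizer $\alpha^S(x)$ subject to $\operatorname{supp}\alpha\subset S$ and $\sum\alpha_i=1$, and it is affine in $x$. It minimizes over $\Delta$ exactly when two conditions hold:

- its coordinates in $S$ are nonnegative;
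- each partial derivative outside $S$ is at least the common value of those in $S$.

These are $N$ affine inequalities $\ell_{S,i}(x)\le0$. They define polyhedra $R_S$ that cover $\mathbb R^n$, and $f=f_S:=Y\alpha^S$ on $R_S$. Discard the empty polyhedra.

**Step 3. The network.** We use Hoffman's bound in the following form (Schrijver, 1986, Theorem 10.5). Suppose $\{x:Ax\le b\}\subset\mathbb R^n$ is nonempty, and $\beta$ bounds the absolute values of the entries of the inverses of all nonsingular submatrices of $A$. Then the $L_\infty$ distance from $x$ to this set is at most $n\beta\|\sigma(Ax-b)\|_\infty$.

The map $f-f_S$ is Lipschitz and vanishes on $R_S$. So for large enough $\Gamma$, each of its coordinates is at most $\Gamma\sum_i\sigma(\ell_{S,i}(x))$ in absolute value. Therefore
$$f^{(a)}(x)=\max_S\Bigl(f_S^{(a)}(x)-\Gamma\sum_i\sigma(\ell_{S,i}(x))\Bigr),\qquad a\in[m].$$
Computing the maxima by binary trees gives depth $O(\log H)$ and $O(Hn(N+m))$ parameters.

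For integer data, the scaling of the labels enters $\varphi_x$ only through the rational number $\Lambda_{\mathcal D}^2$. We undo the scaling by using the original labels in $f_S=Y\alpha^S$. Cramer's rule then gives $\operatorname{poly}(N,n,m,B)$ bits for the coefficients of $f_S$ and $\ell_{S,i}$, for $\beta$, and hence for $\Gamma$. □

### C.2 Proof of Proposition 5.2

We may assume that $1/\epsilon$ is an integer. Put
$$s=N(n+m)\ge\|V\|^2,\qquad\kappa=\epsilon/4,\qquad\tau=\kappa/s,\qquad T=128s/\epsilon^3 .$$
Let $\Pi$ be the Euclidean projection onto $\Delta$, and define
$$\alpha_0=e_1,\qquad\alpha_{t+1}=\Pi\bigl(\alpha_t-\tau\nabla\varphi_x(\alpha_t)\bigr),\qquad\mathcal G(x)=\frac1T\sum_{t<T}Y\alpha_t .$$
We have $\Pi(a)^{(i)}=\sigma(a^{(i)}-\theta)$, where $\theta=\max_j(a_{[1]}+\dots+a_{[j]}-1)/j$ and $a_{[1]}\ge\dots\ge a_{[N]}$ are the sorted coordinates. Using a sorting network, $\mathcal G$ is therefore a rational ReLU network with polynomially many bits.

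Compare two runs of the iteration, at inputs $x$ and $x'$, and let $\eta_t=\alpha_t-\alpha_t'$ and $q_t=V\eta_t-h$. Since $\Pi$ is 1-Lipschitz, (4) gives
$$\|\eta_{t+1}\|^2\le\|\eta_t\|^2-2\tau(\|q_t\|^2-\|h\|^2)+2\tau\kappa(\|q_t\|^2+\|h\|^2).$$
Summing over $t<T$ and using convexity,
$$\Bigl\|\frac1T\sum_{t<T}Y\eta_t\Bigr\|^2\le\frac{1+\kappa}{1-\kappa}\|h\|^2+\frac{\|\eta_0\|^2}{2\tau(1-\kappa)T}.\tag{5}$$

With $\eta_0=0$, this gives $\operatorname{Lip}(\mathcal G)\le1+\epsilon/2$. Next take $x=x'=x_i$, and let the second run start at its fixed point $e_i$. Then $h=0$ and $\|\eta_0\|^2\le2$, so (5) gives $\|\mathcal G(x_i)-y_i\|\le\epsilon/4$.

Finally, let
$$\mathcal F(x)=\mathcal G(x)+\sum_i\bigl(y_i-\mathcal G(x_i)\bigr)\,\sigma(1-2\|x-x_i\|_\infty).$$
The inputs are distinct Boolean vectors, so the supports of the bumps have disjoint interiors. The correction is therefore $(\epsilon/2)$-Lipschitz. Thus $\mathcal F$ memorizes $\mathcal D$, satisfies $\operatorname{Lip}(\mathcal F)\le1+\epsilon$, and has polynomially many bits. □
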